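# How much can overlap tell you about restaking security?

Claude

*Autonomous unpublished manuscript*

## Abstract

Chitra and Pai proposed securing a restaking network with rewards that steer the overlap, or shared stake, between pairs of services. Against an $\ell_p$-adversary, their rewards grow like $S^{1/p}$ in the number of services. Would more information about overlaps do better? We determine how well the overlaps of at most $k$ services pin down a network's security margin, the least ratio of attack cost to attack profit. For fixed $p$, a fixed corruption threshold in $(0,1)$, and divisible stake, the worst-case uncertainty is a factor
$$\Theta\big((\Lambda/\log\Lambda)^{1/p}\big),\qquad \Lambda=3+\frac{S\log S}{k^2}.$$
The lower bound also holds for indivisible unit stakes. Consequently, any reward rule that guarantees security from pairwise overlaps has worst-case overhead $\Omega(S^{1/p})$, and constant overhead is possible exactly when $k=\Omega(\sqrt{S\log S})$. Knowing the overlaps of every order to inverse-polynomial relative error still leaves a factor $\Theta((S/\log^2S)^{1/p})$.

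## 1 Introduction

Proof of Stake networks deter attacks by making an attacker forfeit more than the attack earns. For one network, checking this takes a single comparison. When many services share collateral, it takes one comparison for every set of services.

**Restaking.** In a restaking protocol [Eig23], a node operator pledges the same stake to several services. A coalition can then corrupt all of them while being slashed only once. Security therefore depends on how the services' operator sets intersect.

**Overlap Control.** Chitra and Pai [CP24] propose managing this risk through the stake shared by each pair of services. Their adversary earns the $\ell_p$-norm of the profits of the services it corrupts. They argue that rewards of order $S^{1/p}$, updated from pairwise overlaps, keep cascades of attacks short when operators rebalance. They also present overlap as a finer instrument than overcollateralization.

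One might hope to lower the price by using the whole overlap matrix, or by tracking triples and larger groups. We determine how much can be gained this way when the goal is to guarantee security.

**Prior Work.** Durvasula and Roughgarden [DR25] bound cascades under additive profits in terms of the security margin. Bar-Zur and Eyal [BZE25] show that deciding security from the full graph is coNP-complete. Other work studies capital efficiency [MS25], stake splitting [CPS25], and correlated slashing [ZCM26]. To our knowledge, none bounds what overlaps reveal about security.

The closest mathematical work is the approximate inclusion–exclusion theorem of Linial and Nisan [LN90]. Intersections of at most $k\le\sqrt S$ out of $S$ sets determine the size of the union to a factor $\Theta(S/k^2)$. That paper also considers noisy intersections. Later work treats small errors [KLS96], other symmetric events [She09], and adaptive queries [Ada26].

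The cost of an attack is the size of a union when corruption requires all of a service's stake. At a threshold such as $1/3$, the attacker chooses which stake to use, and the cost is the value of a covering linear program. The results above do not determine this value, and the answer turns out to be different.

### 1.1 Our results

Unless stated otherwise, $p\in[1,\infty)$ and the threshold $\alpha\in(0,1)$ are fixed. The upper bounds on margins assume divisible stake. The lower bounds do not need this.

**A Tight Bound at Every Order.** Theorem 1 gives the largest ratio between the margins of two networks whose overlaps agree up to order $k$.

| Order $k$ | Worst-case ratio |
|---|---|
| constant | $\Theta(S^{1/p})$ |
| at most $S^{1/2-\varepsilon}$, for fixed $\varepsilon>0$ | $\Theta((S/k^2)^{1/p})$ |
| $\sqrt S$ | $\Theta((\log S/\log\log S)^{1/p})$ |
| at least $\sqrt{S\log S}$ | $\Theta(1)$ |

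The order needed for a constant ratio is $\Theta(\sqrt{S\log S})$. For comparison, it is $\Theta(\sqrt S)$ at threshold one, and $\Theta(S)$ if thresholds are unrestricted (Appendix A).

**Rewards and Cascades.** The same ratio is the least overhead of a reward rule that guarantees security from these overlaps (§4). So $S^{1/p}$ cannot be improved at any constant order. Measuring all orders with inverse-polynomial accuracy saves only a polylogarithmic factor, even with polynomially many operators. For $p>1$ and without rebalancing, overlaps of order $o(\sqrt S)$ also cannot tell whether a small shock will at most roughly double or will destroy a constant fraction of all stake.

These are worst-case limits on overlap information. They do not apply to rules that inspect each operator's portfolio.

## 2 Model

**Restaking Graphs.** We follow [CP24]. A restaking graph $G$ has a set $S$ of services and a finite set $V$ of operators. We also write $S\ge2$ for the number of services. Operator $v$ has stake $\sigma_v>0$ and validates a possibly empty set of services, called its *type*. Service $s$ has a nonempty operator set $\partial s$, a profit from corruption $\pi_s>0$, and a threshold $\alpha_s\in(0,1]$.

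Write $\sigma_B=\sum_{v\in B}\sigma_v$. Corrupting $s$ requires $z_s=\alpha_s\sigma_{\partial s}$ of its stake. Corrupting $A\subseteq S$ earns
$$f_p(A)=\Big(\sum_{s\in A}\pi_s^p\Big)^{1/p}.$$

**Security Margin.** A *coalition* $b\in[0,1]^V$ specifies the fraction of each operator's stake that is committed and lost. Define
$$\operatorname{cost}_G(A)=\min\Big\{\sum_v\sigma_vb_v:\ \sum_{v\in\partial s}\sigma_vb_v\ge z_s\ \text{ for all }s\in A\Big\},\qquad M(G)=\min_{A\ne\emptyset}\frac{\operatorname{cost}_G(A)}{f_p(A)}.$$
The graph is *secure* if its margin $M(G)$ exceeds $1$. For $\gamma>0$, it is *$\gamma$-secure* if $M(G)\ge1+\gamma$.

Fractional coalitions describe operators who can split their stake among identities, as in [CPS25]. Restricting to $b\in\{0,1\}^V$, as in [CP24], gives a margin $M^{\rm int}(G)\ge M(G)$. A vertex of the linear program has at most $|A|$ fractional coordinates. Rounding them up shows that $M^{\rm int}(G)\le2M(G)$ whenever $S\max_v\sigma_v\le\min_sz_s$.

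**Overlap.** The *overlap* of $J\subseteq S$ is the stake $\theta_J$ of the operators who validate every service in $J$. Its *order* is $|J|$. In particular, $\theta_\emptyset=\sigma_V$ and $\theta_s=\sigma_{\partial s}$.

Let $G,G'$ have the same services, profits and thresholds, with primes marking quantities in $G'$. They are *$k$-close* if
$$|\theta_J-\theta'_J|\le2^{-k}\min(\theta_J,\theta'_J)\tag{1}$$
for $1\le|J|\le k$. They are *$k$-twins* if $\theta_J=\theta'_J$ for $0\le|J|\le k$ and (1) holds for every $J$. Our upper bound assumes the weaker relation, and our lower bound achieves the stronger one.

**Incentives.** Suppose stakes are all $1$. Service $s$ pays a pro-rata reward $r_s$ and costs $c_s>0$ to operate. An incumbent earns $r_s/\theta_s-c_s$, and an entrant would earn $r_s/(\theta_s+1)-c_s$. Thus $r_s=c_s\theta_s$ is the least reward at which nobody wants to leave or join. Twins with unit stakes are sustained by the same rewards.

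**A Pairwise Example.** Take thresholds $1/3$ and unit stakes. The services are the one-dimensional subspaces of $\mathbb F_4^q$, where $q\ge2$. Put $d=4^{q-1}$, and give each service profit $K=4d/S^{1/p}$.

- In $G$, the operators are the $4d$ linear functionals. Each validates the subspaces on which it vanishes.
- In $G'$, there are $d/4$ operators who validate everything. Each service also has $3d/4$ private operators.

In both graphs, $r_s/c_s=d=KS^{1/p}/4$ and every pairwise overlap is $KS^{1/p}/16$. In $G$, all operators together can attack all services. In $G'$, each attacked service requires at least $d/12$ private stake, so $M(G')\ge S^{1/p}/48$.

**Cascades.** As in [CP24], a shock first removes operators holding at most a fraction $\psi$ of the stake. A sequence of attacks by whole operators follows. Each attack meets the thresholds in the current graph and earns at least the stake it loses. Its services and operators are then removed. The coefficient $R_\psi(G)$ is $\psi$ plus the largest fraction of $\sigma_V$ that such attacks can destroy.

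## 3 Overlap and the Security Margin

Logarithms are natural unless marked, and $t_+=\max(t,0)$. Implied constants may depend on $p$ and $\alpha$.

**Theorem 1.** *Fix $p\in[1,\infty)$ and $\alpha\in(0,1)$. For integers $S\ge2$ and $k\ge1$, put*
$$\Lambda=3+\frac{S\log S}{k^2},\qquad D=\Big(\frac{\Lambda}{\log\Lambda}\Big)^{1/p}.$$
*There are constants $C_1,C_2>0$, depending only on $p$ and $\alpha$, such that:*

*(a) There exist $k$-twins $G,G'$ with $S$ services, unit stakes, equal profits and all thresholds equal to $\alpha$, for which $M(G')\ge C_1D\,M^{\rm int}(G)$.*

*(b) Any $k$-close graphs with $S$ services and thresholds in $[\alpha,1]$ satisfy $M(G')\le C_2D\,M(G)$.*

**Outline of Proof of Theorem 1.** Both parts use an integer parameter $m$.

1. We find a signed measure whose first moment has order $m^2/k^2$ and whose moments $m+1,\dots,k$ vanish.
2. We turn it into twins. In $G$, a bounded amount of stake just clears every threshold. In $G'$, the corresponding stake just misses, and the shortfall must come from operators with at most $m$ services each.
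3. For the upper bound, we transfer an attack on $G$ to a coalition in $G'$ that almost clears the thresholds and has bounded $L^{1+1/m}$ norm.
4. We bound the dual of the covering program on vectors whose nonzero entries are few and large.
5. We repair the coalition, either by doubling it or by attacking fewer services.
6. We choose $m$ so that the bounds match.

We use the Fejér kernel and the standard device of amplification by majority vote. For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative, and replacing $x_s^2$ by $x_s$ does not increase it.

**Lemma 1.** *For $H,a>0$, there is a polynomial $F$ of degree $g\le\sqrt{H/a}$ with $F(0)=1$ and*
$$(1-t/a)_+\le F(t)\le\min(1,a/t)\qquad(0<t\le H).$$
*As a polynomial in $t/H$, it has norm at most $6^g$. For $m\ge1$, the polynomial*
$$\Gamma=\sum_{j=m}^{2m}\binom{2m}{j}(1-F)^jF^{2m-j}$$
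*satisfies, on $[0,H]$,*
$$0\le\Gamma\le1,\qquad \Gamma\le(4(1-F))^m,\qquad 1-\Gamma\le\min\{2F,(4F)^m\}.\tag{2}$$

*Proof.* Let $\ell=\lceil\sqrt{H/a}\rceil$ and $u=t/H=\sin^2\phi$. With $T_\ell$ the Chebyshev polynomial, set
$$F=\frac{1-T_\ell(1-2u)}{2\ell^2u}=\frac{\sin^2\ell\phi}{\ell^2\sin^2\phi}=\frac1{\ell^2}\sum_{i,j=1}^\ell\cos\big(2(i-j)\phi\big).$$
Its degree is $g=\ell-1$, and $0\le F\le\min(1,a/t)$. Since $|\sin j\phi|\le|j\sin\phi|$,
$$1-F\le\frac{2u}{\ell^2}\sum_{i,j}(i-j)^2=\frac{(\ell^2-1)u}{3}\le g^2u\le\frac ta.$$
The coefficients of $T_\ell(1-2u)$ alternate in sign, so the norm is $(T_\ell(3)-1)/(2\ell^2)\le6^g$.

Finally, $\Gamma$ is the probability of at least $m$ successes in $2m$ independent trials that each fail with probability $F$. Union bounds over sets of $m$ trials give the two $m$-th power bounds in (2). Markov's inequality for the number of failures gives $1-\Gamma\le2F$. ∎

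### 3.1 Proofs of Steps 1 and 2

**Claim 1 (Step 1).** *Let $1\le m\le k/2$ and $\delta=m^2/(64k^2)$. There is a signed measure $w$ on $[0,1/2]$, of total variation at most $1$, whose moments $w_i=\int u^i\,dw$ satisfy*
$$w_1=\delta,\qquad |w_i|\le(32m^2/k^2)^i\quad(0\le i\le m),\qquad w_i=0\quad(m<i\le k).$$

*Proof.* Let $W=\operatorname{span}(u^{m+1},\dots,u^k)\subset C[0,1]$. We first bound the distance from $u$ to $W$.

V. Markov's inequality [BE95] states that if $\deg E\le k$ and $|E|\le\eta$ on $[-1,1]$, then $|E^{(j)}|\le\eta T_k^{(j)}(1)\le\eta k^{2j}/(2j-1)!!$ there. If instead $|E|\le\eta$ on $[0,1]$, rescaling shows that its coefficient of $u^j$ has absolute value at most
$$\eta\,\frac{(2k)^{2j}}{(2j)!}\le\eta\Big(\frac{ek}{j}\Big)^{2j}.$$
Apply this to $E=u-P$ with $P\in W$. At $u_0=m^2/(16k^2)$ we get $|P(u_0)|\le\eta\sum_{j>m}2^{-j}\le\eta$, and hence $u_0\le2\eta$. The distance is therefore at least $m^2/(32k^2)=2\delta$.

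By the Hahn–Banach and Riesz theorems, some signed measure $\tilde w$ on $[0,1]$, of total variation at most $1$, annihilates $W$ and has first moment $2\delta$.

To bound its other moments, use Lemma 1 with $H=1$ and $a=16m^2/k^2$. Then $\deg\Gamma\le k/2$, and $u^m$ divides $\Gamma$. So $u^i\Gamma\in W$ for $1\le i\le m$. By (2), $1-\Gamma\le\min(1,4F)^m\le(4F)^i$. Therefore
$$\Big|\int u^i\,d\tilde w\Big|=\Big|\int u^i(1-\Gamma)\,d\tilde w\Big|\le\max_u(4uF(u))^i\le(64m^2/k^2)^i.$$
Let $w$ be the image of $\tilde w$ under $u\mapsto u/2$. ∎

**Claim 2 (Step 2).** *Suppose $1\le m\le k/2$, and suppose $Q=Sm/k^2$ satisfies $Q\ge1$ and $m(175Q)^m\le S$. Then there are $k$-twins with unit stakes, equal profits and thresholds $\alpha$ such that $M(G')=\Omega(Q^{1/p})\,M^{\rm int}(G)$.*

*Proof.* We describe each graph by the stake of each type $X\subseteq S$. Split the measure of Claim 1 into positive and negative parts, $w=w_+-w_-$, and define
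$$\nu_\pm(X)=\int u^{|X|}(1-u)^{S-|X|}\,dw_\pm,\qquad \rho(X)=\sum_{J\supseteq X,\ |J|\le m}(-1)^{|J\setminus X|}w_{|J|}.$$
Then $\sum_{X\supseteq J}(\nu_+-\nu_-)(X)=w_{|J|}$ for every $J$. The function $\rho$ is supported on types of size at most $m$. By Möbius inversion, $\sum_{X\supseteq J}\rho(X)=w_{|J|}$ for $|J|\le m$. Moreover,
$$\sum_X|\rho(X)|\le\sum_{j\le m}\binom Sj2^j|w_j|\le\sum_{j\le m}\frac{(64Qm)^j}{j!}\le(175Q)^m\le\frac Sm.$$
By symmetry among the services, $\sum_{X\ni s}|\rho(X)|\le1$ for each $s$.

Write $\rho=\rho_+-\rho_-$ for its positive and negative parts. For parameters $h,\lambda\ge0$, build the following graphs.

| | Broad operators | Narrow operators |
|---|---|---|
| $G$ | $\nu_+$, and stake $h$ of type $S$ | $\rho_-$, and stake $\lambda$ of each type $\{s\}$ |
| $G'$ | $\nu_-$, and stake $h$ of type $S$ | $\rho_+$, and stake $\lambda$ of each type $\{s\}$ |

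We have $\theta_J-\theta'_J=w_{|J|}-\sum_{X\supseteq J}\rho(X)$. This vanishes for $|J|\le k$ and has absolute value at most $2^{-k-1}$ otherwise. Every overlap is at least $h$, so the graphs are $k$-twins whenever $h\ge1$.

Take $h=2/(1-\alpha)$. Put $a_+=\int u\,dw_+$ and $\tau=\sum_{X\ni s}\rho_-(X)\le1$, so that $\theta_s=h+a_++\tau+\lambda$. Define $\lambda$ by
$$\alpha\lambda=(1-\alpha)(h+a_+)-\delta/2-\alpha\tau>0.$$
Then $z_s=z'_s=h+a_+-\delta/2$. The broad stake at $s$ is $z_s+\delta/2$ in $G$ and $z'_s-\delta/2$ in $G'$. In particular:

- **(i)** The broad operators of $G$ hold less than $h+2$ in total, and more than $z_s$ at each service.
- **(ii)** The broad operators of $G'$ hold less than $z'_s-\delta/4$ at each service, and $z'_s>1$.

Set all profits to $1$. By (i), $M^{\rm int}(G)\le(h+2)/S^{1/p}$. By (ii), an attack on $G'$ uses at least $\delta/4$ narrow stake at each attacked service. A narrow operator validates at most $m$ services, so
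$$\operatorname{cost}_{G'}(A)\ge\max\Big\{1,\frac{|A|\delta}{4m}\Big\}\ge\Big(\frac{|A|\delta}{4m}\Big)^{1/p}.$$
It follows that
$$\frac{M(G')}{M^{\rm int}(G)}\ge\frac{(Q/256)^{1/p}}{h+2}.$$

It remains to obtain unit stakes. The equalities $\theta_J=\theta'_J$ for $|J|\le k$ are homogeneous linear equations in the stakes, with integer coefficients. Conditions (1), (i) and (ii) all hold strictly. We may therefore perturb the positive stakes to rationals while preserving everything. Now clear denominators in both graphs and split each stake into unit operators. ∎

### 3.2 Proof of Step 3

Let $G,G'$ be as in Theorem 1(b), and let $A$ attain $M(G)$. Rescale the stakes of both graphs by a common factor so that $\operatorname{cost}_G(A)=1$. Then $M(G)=1/f_p(A)$. For $s\in A$ and nonempty $J\subseteq A$,
$$z_s\le1,\qquad z'_s\le2,\qquad\theta_J\le1/\alpha,\qquad\theta'_s\le2/\alpha.$$
Discard the operators who validate no service in $A$. Let $x_v\in\{0,1\}^A$ indicate the services of $v$. For $y\in[0,\infty)^A$, write $Y(x)=\sum_sy_sx_s$. Put $\kappa=12+1/\alpha$.

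Call a polynomial $P(x)$ *admissible for $y$* if $P(0)=0$, $\deg P\le k$, and $\|P\|+\|y\|_1\le2^k$.

**Lemma 2.** *If $P$ is admissible for $y$ and $P\ge(Y-12)_+$ on $\{0,1\}^A$, then*
$$\sum_sy_sz'_s-\sum_{v\in V'}\sigma_vP(x_v)\le\kappa.$$

*Proof.* Let $b$ be a coalition of cost $1$ that corrupts $A$ in $G$. Since $P\ge0$ and $Y\le12+P$,
$$\sum_sy_sz_s\le\sum_{v\in V}\sigma_vb_vY(x_v)\le12+\sum_{v\in V}\sigma_vP(x_v).$$
The quantity $\sum_sy_sz_s-\sum_v\sigma_vP(x_v)$ is a linear form in the overlaps $\theta_J$ with $J\subseteq A$ and $1\le|J|\le k$. The absolute values of its coefficients sum to at most $2^k$. By (1), passing to $G'$ changes it by at most $1/\alpha$. ∎

In Claims 3 to 5, $m$ and $n$ are integers with
$$1\le m\le n,\qquad k\ge C_0\sqrt{mn},\tag{3}$$
where $C_0$ is a sufficiently large absolute constant. We set $\epsilon=\kappa m/n$.

**Claim 3 (Step 3).** *There is a coalition $b'$ in $G'$ such that*
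$$\sum_{v\in V'}\sigma_v(b'_v)^{1+1/m}\le\kappa,\qquad\sum_{v\in\partial's}\sigma_vb'_v\ge z'_s-\epsilon\quad\text{for all }s\in A.$$

*Proof.* Apply Lemma 1 with $H=n/m$ and $a=4$. Fix $y\ge0$ with $\|y\|_1\le H$. With $F$ and $\Gamma$ evaluated at $Y(x)$, define
$$P=\Gamma\cdot\big(Y-4(1-F)\big).$$
Since $4(1-F)\le Y$, we have $P\ge0$. By (2) and $FY\le4$,
$$P\ge\Gamma Y-4\ge Y-2FY-4\ge Y-12.$$
Also by (2), $\Gamma^{1/m}\le4(1-F)$, so
$$P\le\Gamma Y-\Gamma^{1+1/m}.\tag{4}$$

We have $P(0)=0$ and $\deg P\le(2m+1)g+1$, where $g\le\sqrt H/2$. Further, $\|P\|\le(3\cdot6^g)^{2m}(H+8\cdot6^g)$. Thus the degree is $O(\sqrt{mn})$ and $\|P\|+\|y\|_1\le2^{O(\sqrt{mn})}$, with absolute constants. By (3), $P$ is admissible.

For $b\in[0,1]^{V'}$, let
$$\mathcal L(b,y)=\sum_{v\in V'}\sigma_vb_v^{1+1/m}+\sum_sy_s\Big(z'_s-\sum_{v\in\partial's}\sigma_vb_v\Big).$$
By (4) and Lemma 2, the choice $b_v=\Gamma(Y(x_v))$ gives $\mathcal L(b,y)\le\kappa$.

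The function $\mathcal L$ is continuous, convex in $b$ and affine in $y$, and both domains are compact and convex. By the minimax theorem, a single $b'$ has $\mathcal L(b',y)\le\kappa$ for all $y\ge0$ with $\|y\|_1\le H$. Taking $y=0$ gives the first assertion. Taking $y$ to be $H$ times a coordinate vector gives the second. ∎

### 3.3 Proof of Step 4

Define
$$\Phi(y)=\sum_sy_sz'_s-\sum_{v\in V'}\sigma_v\big(Y(x_v)-1\big)_+.$$
For $A'\subseteq A$, linear programming duality gives
$$\operatorname{cost}_{G'}(A')=\max\{\Phi(y):y\in[0,1]^A,\ \operatorname{supp}y\subseteq A'\}.\tag{5}$$
The restriction $y_s\le1$ loses nothing. Lowering an entry $y_s>1$ to $1$ changes $\Phi$ by $(y_s-1)(\theta'_s-z'_s)\ge0$.

The next proof interpolates on inputs of small Hamming weight and damps the interpolant elsewhere. This idea comes from Sherstov's extension theorem [She18].

**Claim 4 (Step 4).** *If $y$ has at most $n$ nonzero entries, all in $[1/m,1]$, then $\Phi(y)\le\kappa$.*

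*Proof.* By Lemma 2, it suffices to find an admissible $P$ with
$$(Y-3)_+\le P\le(Y-1)_+.\tag{6}$$
Use only the variables in the support of $y$, and let $N(x)$ be their sum. Then $N\le n$ and $Y\ge N/m$.

Take $F$ from Lemma 1 with $H=n$ and $a=4m$, and put $L=90m$. Define
$$\varphi(x)=\begin{cases}(2-Y)_+/F(N)^L,&N<2m,\\0,&N\ge2m.\end{cases}$$
Since $F(N)\ge1/2$ for $N<2m$, we have $0\le\varphi\le2^{L+1}$.

Let $I$ be the part of degree at most $L$ in the multilinear expansion of $\varphi$. It agrees with $\varphi$ when $N\le L$. Each of its coefficients is a signed sum of at most $2^L$ values of $\varphi$, so it has absolute value at most $2\cdot4^L$. Set
$$P=Y-2+F(N)^LI.$$

If $N\le L$, then $F(N)^LI=(2-Y)_+$, because both sides vanish when $N\ge2m$. So $P=(Y-2)_+$, which gives (6) and $P(0)=0$. If $N>L$, then $Y>90$ and
$$|F(N)^LI|\le\Big(\frac{4m}N\Big)^L\cdot2\cdot4^L\Big(\frac{eN}L\Big)^L=2\Big(\frac{16e}{90}\Big)^L\le1,$$
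which again gives (6).

Finally, $g\le\sqrt{n/m}/2$, so $\deg P\le L(g+1)=O(\sqrt{mn})$. Also,
$$\|P\|+\|y\|_1\le2n+2+6^{Lg}\cdot2\cdot4^L\binom{n+L}{L}\le2^{O(\sqrt{mn})}.$$
By (3), $P$ is admissible. ∎

### 3.4 Proofs of Steps 5 and 6

**Claim 5 (Step 5).** *Under (3),*
$$M(G')=O\big(\max\{S^{1/m},(S/n)^{1/p}\}\big)\,M(G).$$

*Proof.* Take $b'$ from Claim 3 and let $U=\{v:b'_v>1/2\}$. Then $\sigma_U\le4\kappa$. Partition $A$ into
$$A_1=\Big\{s\in A:\sum_{v\in\partial's\setminus U}\sigma_vb'_v>\epsilon\Big\},\qquad A_2=A\setminus A_1.$$
One of these sets has profit at least $f_p(A)/2$.

*Suppose it is $A_1$.* The coalition $\min(1,2b')$ adds more than $\epsilon$ at each service of $A_1$, so it corrupts $A_1$. The remaining operators of $G'$ hold at most $\sum_{s\in A}\theta'_s\le2S/\alpha$. By Hölder's inequality,
$$\operatorname{cost}_{G'}(A_1)\le2\sum_v\sigma_vb'_v\le2\kappa^{m/(m+1)}(2S/\alpha)^{1/(m+1)}=O(S^{1/m}).$$
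Hence $M(G')=O(S^{1/m})/f_p(A)$.

*Suppose it is $A_2$.* Every $s\in A_2$ has $\sigma_{U\cap\partial's}\ge z'_s-2\epsilon$. Let $A'$ consist of the $\min(n,|A_2|)$ most profitable services of $A_2$. Then
$$f_p(A')\ge\tfrac12\min(1,n/S)^{1/p}f_p(A),$$
so it suffices to show that $\operatorname{cost}_{G'}(A')\le7\kappa$.

Let $y$ attain (5). Write $y=y^{\rm big}+y^{\rm small}$, where $y^{\rm big}$ keeps the entries that are at least $1/m$. The function $(t-1)_+$ is superadditive on $[0,\infty)$, so
$$\Phi(y)\le\Phi(y^{\rm big})+\Phi(y^{\rm small}).$$
Claim 4 gives $\Phi(y^{\rm big})\le\kappa$. In $\Phi(y^{\rm small})$, drop the operators outside $U$ and use $(t-1)_+\ge t-1$ for the rest. This gives
$$\Phi(y^{\rm small})\le\sigma_U+\sum_{s\in A'}y^{\rm small}_s\big(z'_s-\sigma_{U\cap\partial's}\big)\le4\kappa+\frac nm\cdot2\epsilon=6\kappa.\qquad∎$$

Step 6 completes the proof.

*Proof of Theorem 1(b).* Choose
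$$m=\Big\lceil\frac{2p\log S}{\log\Lambda}\Big\rceil,\qquad n=\Big\lfloor\frac{k^2}{C_0^2m}\Big\rfloor.$$
Since $3\le\Lambda\le S^3$, we have $m=O(\log S/\log\Lambda)$. Also, $S^{1/m}\le\Lambda^{1/(2p)}\le D$.

If $n\ge m$, then (3) holds and $S/n=O(Sm/k^2)=O(D^p)$. Claim 5 gives the result.

If $n<m$, then $k<C_0m=O(\log S)$. This forces $\log\Lambda=\Omega(\log S)$, so $m=O(1)$ and $k=O(1)$. Hence $D=\Omega(S^{1/p})$. Attacking only the most profitable service of $A$ costs at most $2$ in $G'$, which gives $M(G')\le2S^{1/p}M(G)$. ∎

*Proof of Theorem 1(a).* We may assume $k\ge14$. Indeed, $14$-twins are $k$-twins for smaller $k$, and $D$ changes by at most a constant factor. We may also assume $\Lambda\ge175$. Otherwise $D$ is bounded, and we take $G=G'$ with one operator validating everything.

Choose
$$m=\max\Big\{1,\Big\lfloor\frac{\log S}{4\log\Lambda}\Big\rfloor\Big\}.$$
Then $Q=Sm/k^2\ge(\Lambda-3)/(8\log\Lambda)\ge1$, so $Q^{1/p}=\Omega(D)$. We check the other hypotheses of Claim 2.

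If $m=1$, they follow from $k\ge14$. If $m\ge2$, then $S\ge\Lambda^8$, $m\le(\log S)/4$ and $Q\le\Lambda$. Therefore
$$m(175Q)^m\le m\Lambda^{2m}\le m\sqrt S\le S,\qquad k^2\ge S^{7/8}\log S\ge4m^2.$$
Claim 2 gives the required twins. ∎

## 4 Reward Rules

We now translate Theorem 1 into limits on incentive design. Consider unit-stake graphs sustained by rewards $r_s=c_s\theta_s$.

**Overhead.** An *order-$k$ rule* reads the profits, thresholds, operating costs, current rewards and overlaps of order at most $k$. It then decides whether to intervene. The intervention itself is unrestricted: it may raise rewards or apply operator-specific discounts. The update in Step 6 of [CP24] is computed from service stakes, extreme pairwise overlaps and previous rewards, all of which an order-$2$ rule can read.

A rule is *sound* if it intervenes on every insecure graph. Its *overhead* is the supremum of $M(G)$ over the graphs on which it intervenes. To interpret this, note that replacing every operator by $t$ copies multiplies both the rewards and the margin by $t$. A graph of margin $M$ thus pays $M$ times the break-even reward for its mix of operators.

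**Claim 6.** *Fix $p\in[1,\infty)$ and a common threshold $\alpha\in(0,1)$. The least overhead of a sound order-$k$ rule is $\Theta(D)$. The lower bound holds even if soundness is required only against attacks by whole operators.*

*Proof.* Take the twins of Theorem 1(a) and scale their profits so that $M^{\rm int}(G)=1$. A sound rule intervenes on $G$. It receives the same input on $G'$, where $M(G')\ge C_1D$.

Conversely, intervene exactly when some insecure graph is consistent with the input. This rule is sound, and Theorem 1(b) bounds its overhead by $C_2D$. ∎

The lower bound allows unlimited computation. We make no efficiency claim for the matching rule.

**Noisy Overlaps.** The exact twins may have exponentially many operators. If overlaps are only measured or controlled approximately, much smaller graphs suffice.

**Claim 7.** *Fix $p\in[1,\infty)$, a common threshold $\alpha\in(0,1)$, and $\beta>0$. Among graphs whose overlaps of every order agree to relative error $S^{-\beta}$, the largest ratio of margins is $\Theta((S/\log^2S)^{1/p})$. This order is attained with $O(S^{3+2\beta})$ unit-stake operators.*

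*Proof.* For the upper bound, apply Theorem 1(b) with $k=\lfloor\beta\log_2S\rfloor$, for $S$ large.

For the lower bound, put $k=\lceil\beta\log_2S\rceil$ and choose $m$ as in the proof of Theorem 1(a). Take the graphs of Claim 2 before the rational perturbation. Their common total stake is $\sigma_V=O(S)$.

From each graph, draw $q$ operators independently, with probabilities proportional to stake. Give each draw stake $\sigma_V/q$, and keep its label as broad or narrow. Let $\eta=\min(\delta/16,2^{-k-3})=\Omega(2^{-k})$. We want to preserve the $2^S$ overlaps, the total broad stake, and the broad stake at each service, all to additive error $\eta$. By Hoeffding's inequality and a union bound, some outcome does so with
$$q=O(S\sigma_V^2/\eta^2)=O(4^kS^3).$$
Properties (i) and (ii) survive, as does (1) for every $J$. The bound on the ratio of margins is therefore unchanged. Rescale to unit stakes. ∎

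**Cascades.** A designer may ask only for small cascades. Overlaps do not determine these either, even among graphs known to be overcollateralized. The following claim concerns $R_\psi$ without rebalancing and is proved in Appendix B.

**Claim 8.** *Fix $p\in(1,\infty)$, a common threshold $\alpha\in(0,1]$, $\gamma>0$ and $\psi\in(0,1)$. Let $S\to\infty$ with $k=o(\sqrt S)$. There are $k$-twins $G,G'$ and a number $\pi_0>0$ such that, for every common profit $\pi\in[\pi_0,2\pi_0]$, both graphs are $\gamma$-secure and*
$$R_\psi(G)\ge\frac\alpha7-o(1),\qquad R_\psi(G')\le2\psi+o(1).$$

## 5 Conclusion and Future Directions

At a fixed threshold below one, guaranteeing security from pairwise overlaps has worst-case overhead $\Theta(S^{1/p})$. Up to constants, this is no better than reading each service's stake alone. Higher orders help at the rate given by Theorem 1, and constant overhead needs order $\sqrt{S\log S}$.

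Two questions remain. Our examples have many small operators, so the ratio $K=\max_s\pi_s/\min_v\sigma_v$ of [CP24] is not kept bounded. We have not determined what exact overlaps reveal when it is bounded. It would also be useful to extend Claim 8 to a specified rebalancing process.

## Appendix A: The threshold changes the answer

**Claim 9.** *Fix $p\in[1,\infty)$ and let $1\le k\le S$. Consider pairs of graphs with the same profits, thresholds and overlaps of order at most $k$.*

*(a) If all thresholds equal $1$, the largest ratio of margins is $\Theta(1+(S/k^2)^{1/p})$.*

*(b) If thresholds may be arbitrary in $(0,1]$, it is exactly $(S/k)^{1/p}$.*

Part (a) is essentially a consequence of [LN90]. We include it for comparison.

*Proof.* (a) For the upper bound, take $m=1$ and $n=\lfloor k^2/C_0^2\rfloor$. If $n=0$, use the single-service bound $2S^{1/p}$. Otherwise Claim 3 gives $\sum_{v\in\partial's}\sigma_v(1-b'_v)\le\epsilon$. Outside $U$ we have $b'_v\le1-b'_v$, so $A_1$ is empty. The second case of Claim 5 gives the bound.

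For the lower bound, we may assume $k\ge2$. Use the graphs in the table of Claim 2 with $m=1$, $h=2$ and $\lambda=0$. Since $\rho(\{s\})=\delta>0$, no narrow operator of $G$ validates a service. Hence $\operatorname{cost}_G(S)\le3$, while $\operatorname{cost}_{G'}(A)\ge\max(1,\delta|A|)$. With equal profits, the ratio is at least $(S\delta)^{1/p}/3$. Identical graphs give ratio $1$.

(b) By inclusion–exclusion, the overlaps determine the stake of each nonempty type restricted to a set of at most $k$ services. So they determine the cost of attacking that set. Every $A$ contains such a set with at least a $(k/S)^{1/p}$ fraction of its profit. This proves the upper bound.

For the lower bound, use the same table with $w$ a unit mass at $1$, $m=k$ and $h=\lambda=0$. The overlaps agree up to order $k$. Set $\pi_s=1$ and $\alpha_s=1/\theta_s$, so that $z_s=1$. In $G$, one unit of stake corrupts every service. In $G'$, each operator validates at most $k$ services, so $\operatorname{cost}_{G'}(A)\ge\max(1,|A|/k)$. Thus $M(G)\le S^{-1/p}$ and $M(G')\ge k^{-1/p}$. ∎

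The intermediate scale $\sqrt{S\log S}$ in Theorem 1 is also the degree needed to approximate OR on $S$ bits with error $1/S$ [BCWZ99]. Small errors matter here because a small shortfall at each of $S$ services can add up to more than the rest of the attack costs.

## Appendix B: Proof of Claim 8

*Proof.* We may assume $k\ge2$. Use the graphs in the table of Claim 2 with
$$m=1,\qquad\delta=\frac1{64k^2},\qquad\lambda=\frac\delta6,\qquad\pi_0=\frac{\alpha\delta}5,\qquad h=2+\frac{2(1+\gamma)\pi_0S^{1/p}}\alpha.$$
Split all stake into operators of size at most $\alpha\delta/30$.

Each service has private narrow stake $\delta/6$ in $G$ and $7\delta/6$ in $G'$. Since $\delta S\to\infty$ and $p>1$, the broad stake of either graph is at most $h+1=o(\delta S)$. The common total stake is $\sigma_V=(7/6+o(1))\delta S$.

Corrupting any service costs at least $\alpha h>(1+\gamma)\pi S^{1/p}$. So both graphs are $\gamma$-secure.

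In $G$, let the shock remove every broad operator, which is allowed for large $S$. Each service can then be attacked alone, at a cost between $\alpha\delta/6$ and $\alpha\delta/5\le\pi$. These attacks destroy at least $S\alpha\delta/6$ stake. Hence $R_\psi(G)\ge\alpha/7-o(1)$.

In $G'$, fix any shock and cascade. Call an attack *large* if it uses more than $\alpha\delta/3$ broad stake. The number of large attacks is $q\le3(h+1)/(\alpha\delta)=o(S)$. Their service sets are disjoint. By concavity, their total profit, and hence the stake they destroy, is at most
$$\pi q^{1-1/p}S^{1/p}=o(\sigma_V).$$

Let the other attacks corrupt $n$ services in total. They destroy at most $\pi n$ stake. Consider one of these services. Suppose it lost private stake $\ell$ before it was attacked, and private stake $t$ in that attack. Meeting its threshold requires
$$t+\frac{\alpha\delta}3\ge\alpha\Big(\frac{7\delta}6-\ell\Big),$$
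so $t+\ell\ge5\alpha\delta/6\ge2\pi$.

Private stakes of different services are disjoint. Comparing this loss with the total loss gives
$$2\pi n\le\psi\sigma_V+\pi n+o(\sigma_V).$$
The attacks therefore destroy at most $\pi n+o(\sigma_V)\le(\psi+o(1))\sigma_V$, and $R_\psi(G')\le2\psi+o(1)$. ∎
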